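\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Dynamic Spectrum Leasing with Many Sellers: A Sharp Condition for a Unique Correlated Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a market in which sellers with limited stocks of spectrum commit to offers over finitely many stages. The price in a stage falls linearly with the total offer, and the sellers weight the stages differently. For two sellers, Fan \emph{et al.} proved that the Nash equilibrium is unique if the leasing periods end at most 12 stages apart. Known results on routing games remove this bound, but do not cover sellers who correlate their offers through a coordinator. We prove that the Nash equilibrium is the only \emph{correlated} equilibrium whenever no feasible offers can make a price negative. The number of sellers, their leasing periods and their positive stage weights are arbitrary. The condition is sharp: if the stock present in a stage may exceed the demand at price zero by any fixed fraction, uniqueness fails in a three-stage market with many sellers. Under the same condition, we bound the distance from approximate correlated equilibria to the Nash equilibrium, and extend uniqueness to concave prices of small curvature. For the original prices and weights, with stock at most half the demand at price zero, decentralized gradient updates converge at a linear rate independent of the number of stages.
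\end{abstract}

\section{Introduction}

In a cognitive radio network, a licensee with idle bandwidth can earn revenue by leasing it to secondary users. When leasing takes place over several stages, the licensee has to divide a fixed stock among them. An early lease pays for longer, but a large offer in one stage depresses that stage's price. With several licensees, these decisions form a game.

The work in \cite{Fan} introduced this game for two sellers and a coordinator. The unit price is $C_0-C_1X$ when the total offer is $X$, and the stocks satisfy $C_0>2C_1(Q_1+Q_2)$. Theorem 1 of \cite{Fan} states that the Nash equilibrium is unique if the two leasing periods end at most 12 stages apart. Its proof checks the diagonal strict concavity condition of Rosen \cite{Rosen}.

For Nash equilibria, more is known. The leasing game is a routing game on parallel links with player-specific affine costs. The work in \cite{ORS} proves uniqueness on parallel links for any number of players, so the bound of 12 is unnecessary. The work in \cite{HT} computes the equilibrium in polynomial time, and \cite{Harks} extends uniqueness and computation to polymatroids. Cournot competition in several markets with limited capacities is treated in \cite{CH,HM}. The work in \cite{Ghosh} shows that continuous best-response dynamics converge for two players on parallel links with player-specific costs, but can fail to converge for three.

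These results leave out a feature of the leasing market. Its coordinator communicates with every seller, and could send them private, correlated recommendations. If no seller gains by disobeying, the outcome is a correlated equilibrium \cite{Aumann}. The Nash equilibrium is a reliable prediction only if such recommendations cannot sustain something else, such as higher revenue for the sellers. The work in \cite{Liu} rules this out for a single linear Cournot market. The work in \cite{Neyman} does so for smooth games with a strictly concave potential, which include multimarket models where all firms weight the markets alike \cite{HF}. The work in \cite{Ui} does so under Rosen's condition. In the leasing game, however, the ratio of two sellers' weights changes from stage to stage. There is then no weighted potential, and Rosen's condition can fail however the payoffs are rescaled (Section~\ref{s:num}). We know of no earlier result that gives a unique correlated equilibrium for these games in general.

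We settle this question in terms of the \emph{load} $\rho$, the largest ratio, over the stages, of the stock of the sellers present to the demand at price zero. The model of \cite{Fan} has $\rho<1/2$. Our results are the following.
1) With linear prices and $\rho\le1$, the Nash equilibrium is the unique correlated equilibrium, for any number of sellers and any positive weights. Approximate correlated equilibria are close to it (Theorem~\ref{t:main}).
2) The constant 1 cannot be replaced by a larger one, even with three stages and weights of the form used in \cite{Fan}, if many sellers are allowed (Theorem~\ref{t:sharp}).
3) Uniqueness persists for nonnegative, decreasing, concave prices of small curvature (Theorem~\ref{t:concave}).
4) For prices and weights as in \cite{Fan} and $\rho\le1/2$, the sellers can approach the equilibrium from the announced prices, at a rate independent of the number of stages (Theorem~\ref{t:grad}).

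Section~\ref{s:model} sets up the model. Section~\ref{s:ce} treats correlated equilibria, and Section~\ref{s:find} the decentralized procedure. Section~\ref{s:num} gives two examples, and Section~\ref{s:con} concludes.

\section{System Model and Problem Formulation}\label{s:model}

\subsection{The Leasing Game}

There are finitely many sellers and stages, and the stages are numbered backward in time. Seller $i$ has a stock $Q_i>0$ and takes part in a nonempty set $\cN_i$ of stages. Let $\cM_n$ be the set of sellers in stage $n$, assumed nonempty, and let $m=\max_n|\cM_n|$. As in \cite{Fan}, a strategy is a plan chosen in advance. The plans of seller $i$ form the set
\[
\cF_i=\Big\{x_i=(x_{n,i})_{n\in\cN_i}:\ x_{n,i}\ge0,\ \sum_n x_{n,i}\le Q_i\Big\}.
\]
The total offer in stage $n$ is $X_n=\sum_{i\in\cM_n}x_{n,i}$, and the unit price is $C_{0,n}-C_{1,n}X_n$, with $C_{0,n},C_{1,n}>0$. Seller $i$ multiplies this price by a weight $t_{n,i}>0$, for example the length of the lease, possibly discounted. With $a_n=C_{0,n}/C_{1,n}$ and $w_{n,i}=C_{1,n}t_{n,i}$, its revenue is
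\begin{equation}\label{e:rev}
R_i(x)=\sum_{n\in\cN_i}w_{n,i}(a_n-X_n)x_{n,i}.
\end{equation}
Define the stock present in stage $n$ and the load by
\[
S_n=\sum_{i\in\cM_n}Q_i,\qquad \rho=\max_n\frac{S_n}{a_n}.
\]
Thus $\rho\le1$ holds exactly when no feasible profile produces a negative price.

We call a market \emph{standard} if $C_{0,n}=C_0$ and $C_{1,n}=C_1$ for all $n$, each $\cN_i$ consists of consecutive stages, and $t_{n,i}=n-e_i$ for an integer $e_i<\min\cN_i$. Here $t_{n,i}$ is the time left in the leasing period of seller $i$. The game in Epoch II of \cite{Fan} is a standard market with two sellers, $\cN_1=\cN_2$, $e_1=0$, $e_2=|\cN_{\rm III}|$ and $\rho<1/2$.

Let $x$ be a random profile. Think of $x_i$ as the recommendation that only seller $i$ sees. The most that this seller can gain by disobeying is
\[
\varepsilon_i=\sup_{\varphi}\ \E\big[R_i(\varphi(x_i),x_{-i})-R_i(x)\big]\ge0,
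\]
where $\varphi:\cF_i\to\cF_i$ ranges over Borel maps. The distribution of $x$ is a \emph{correlated equilibrium} if all $\varepsilon_i$ are zero. Every Nash equilibrium is of this kind.

\subsection{The Problem of One Seller}

Fix a seller and drop its index. If $b_n$ denotes $a_n$ minus the expected offer of its competitors, the seller faces the following problem.
\begin{prob}\label{p:br}
Maximize $f(z)=\sum_n w_n(b_n-z_n)z_n$ over $z\in\cF$.
\end{prob}
The maximizer $z$ is unique and continuous in $b$. Since $f$ is quadratic,
\begin{equation}\label{e:gap}
f(z)-f(z')\ge\sum_n w_n(z_n-z'_n)^2,\qquad\forall z'\in\cF.
\end{equation}
We say that $z\in\cF$ is the \emph{supply at $\pi$}, with multiplier $\lambda\ge0$, if
\begin{equation}\label{e:supply}
z_n=(\pi_n-\lambda/w_n)^+\quad\forall n,\qquad \lambda\Big(Q-\sum_nz_n\Big)=0.
\end{equation}
These are the KKT conditions for maximizing the strictly concave function $\sum_nw_n(\pi_nz_n-z_n^2/2)$ over $\cF$, so $\pi$ determines $z$. The KKT conditions of Problem~\ref{p:br} say that $z$ is optimal if and only if it is the supply at $b-z$.

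The uniqueness in the next lemma is essentially that of \cite{ORS}. We include a proof because stock may be left unleased here.

\begin{lem}\label{l:ne}
For every load, the game has exactly one pure Nash equilibrium $d$. Let $D_n=\sum_id_{n,i}$ and $p_n=a_n-D_n$. Then each $d_i$ is the supply of seller $i$ at $p$, and
\begin{equation}\label{e:pbound}
a_n/(m+1)\le p_n\le a_n,\qquad 0\le d_{n,i}\le p_n.
\end{equation}
\end{lem}
\begin{IEEEproof}
The revenues are continuous and concave in each seller's own plan, and the sets $\cF_i$ are compact and convex. Hence an equilibrium $d$ exists \cite{Rosen}. Each $d_i$ is the supply at $p$, with some multiplier $\lambda_i$. So $d_{n,i}\le p_n^+$ and $a_n\le p_n+mp_n^+$, which gives (\ref{e:pbound}).

Mark a second equilibrium with primes, and let $\mathcal T=\{n:p'_n>p_n\}$. If $\lambda'_i\le\lambda_i$, then $d'_{n,i}\ge d_{n,i}$ on $\mathcal T$. If $\lambda'_i>\lambda_i$, then $d'_i$ uses the whole stock and $d'_{n,i}\le d_{n,i}$ outside $\mathcal T$. In both cases seller $i$ offers at least as much in total on $\mathcal T$ under $d'$ as under $d$. But $D'_n<D_n$ on $\mathcal T$, so $\mathcal T$ is empty. By symmetry $p'=p$, and therefore $d'=d$.
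\end{IEEEproof}

\section{Correlated Equilibria of the Leasing Game}\label{s:ce}

\subsection{Uniqueness when $\rho\le1$}

The difficulty is that a seller with unequal weights may respond to a change of prices by moving bandwidth toward a stage whose relative price increase is smaller. The next lemma limits this effect. The limit does not involve the weights. It involves only the stock that the seller does not offer in each stage.

\begin{lem}\label{l:key}
Consider one seller. Let $d$ be its supply at a vector $p$ with positive entries, and let $z$ be its supply at an arbitrary vector $\pi$. Suppose that $h_n=(Q-d_n)/p_n\le1$ for all $n$. Then $y=z-d$ and $u=\pi-p$ satisfy
\begin{equation}\label{e:key}
\sum_n\frac{y_nu_n}{p_n}+\frac12\sum_n\frac{h_nu_n^2}{p_n}\ \ge\ \frac16\sum_n\frac{y_n^2}{p_n}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\lambda$ and $\mu$ be multipliers of $d$ and $z$. Put $c_n=1/w_n$, $\delta_n=d_n/p_n\in[0,1]$ and
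\[
g_n=\frac{u_n-y_n}{p_n}=\frac{(\pi_n-z_n)-(p_n-d_n)}{p_n}.
\]
If $y_n>0$ then $z_n>0$, and if $y_n<0$ then $d_n>0$. Hence (\ref{e:supply}) gives
\begin{align}
y_n>0&\ \Longrightarrow\ \pi_n-z_n=\mu c_n,\quad p_n-d_n\le\lambda c_n,\label{e:plus}\\
y_n<0&\ \Longrightarrow\ \pi_n-z_n\le\mu c_n,\quad p_n-d_n=\lambda c_n.\label{e:minus}
\end{align}
Let $\sigma=1$ if $\mu\ge\lambda$, and $\sigma=-1$ otherwise. Define
\[
I=\{n:\sigma y_n>0\},\qquad J=\{n:\sigma y_n<0\},\qquad v=\max\big(\{0\}\cup\{\sigma g_k:k\in J\}\big).
\]
We claim that
\begin{equation}\label{e:claim}
\sigma g_n\ge(1-\delta_n)v\quad\forall n\in I,\qquad\quad v\sum_{n\in I}|y_n|\ge v\sum_{n\in J}|y_n|.
\end{equation}

First let $\mu\ge\lambda$. By (\ref{e:plus}), $g_n\ge(\mu-\lambda)c_n/p_n\ge0$ on $I$. This proves the claim if $v=0$. Otherwise $v=g_k$ for some $k\in J$, and (\ref{e:minus}) gives $0<v\le(\mu-\lambda)c_k/p_k$. So $\mu>0$ and $\sum_nz_n=Q\ge\sum_nd_n$, which is the second part of (\ref{e:claim}). For $n\in I$,
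\[
(1-\delta_n)v\le\frac{\lambda c_n}{p_n}\cdot\frac{(\mu-\lambda)c_k}{p_k}=(1-\delta_k)\frac{(\mu-\lambda)c_n}{p_n}\le g_n.
\]

Next let $\mu<\lambda$. Then $\sum_nd_n=Q\ge\sum_nz_n$, which again gives the second part. Put $\tau=1-\mu/\lambda>0$. By (\ref{e:minus}), $-g_n\ge\tau(1-\delta_n)$ on $I$. For $k\in J$, (\ref{e:plus}) gives $\pi_k-z_k\ge(\mu/\lambda)(p_k-d_k)$, so $-g_k\le\tau(1-\delta_k)\le\tau$. Thus $v\le\tau$, and (\ref{e:claim}) holds.

Write $A_I=\sum_{n\in I}y_n^2/p_n$, $A_J=\sum_{n\in J}y_n^2/p_n$ and $B=\sum_nh_nu_n^2/p_n$. By (\ref{e:claim}),
\begin{equation}\label{e:loss}
\sum_n\frac{y_nu_n}{p_n}-A_I-A_J=\sum_{n\in I}|y_n|\sigma g_n-\sum_{n\in J}|y_n|\sigma g_n\ge-v\sum_{n\in I}\delta_n|y_n|.
\end{equation}
If $v=0$, then (\ref{e:key}) follows. Otherwise choose $k\in J$ with $v=|g_k|$. Since $k\notin I$,
\[
\sum_{n\in I}\delta_n^2p_n\le\sum_{n\in I}d_n\le Q-d_k=h_kp_k.
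\]
The Cauchy--Schwarz inequality and $h_k\le1$ now give
\begin{align*}
v\sum_{n\in I}\delta_n|y_n|&\le\frac{|u_k|+|y_k|}{p_k}\sqrt{h_kp_kA_I}\le\sqrt{A_IB}+\sqrt{A_IA_J}\\
&\le\frac{A_I+B}{2}+\frac{A_I}{3}+\frac{3A_J}{4}.
\end{align*}
By (\ref{e:loss}), the left side of (\ref{e:key}) is at least $A_I/6+A_J/4$.
\end{IEEEproof}

At the Nash equilibrium, the coefficients $h_{n,i}=(Q_i-d_{n,i})/p_n$ are nonnegative. If $\rho\le1$, then
\begin{equation}\label{e:h}
\sum_{i\in\cM_n}h_{n,i}=\frac{S_n-D_n}{a_n-D_n}\le1.
\end{equation}
So the error terms of all sellers together are bounded independently of their number. This leads to the main theorem.

\begin{theorem}\label{t:main}
Let the revenues be given by (\ref{e:rev}), and let $\rho\le1$. Then the point mass at the Nash equilibrium $d$ is the only correlated equilibrium. Moreover, every random profile $x$ satisfies
\begin{equation}\label{e:main}
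\E\sum_{i}\sum_{n\in\cN_i}\frac{(x_{n,i}-d_{n,i})^2}{a_n}\ \le\ 81\,m(m+1)\sum_i\frac{\varepsilon_i}{\min_{n\in\cN_i}w_{n,i}a_n}.
\end{equation}
In a standard market with $\rho\le1$, this gives $\E\sum_{i,n}(x_{n,i}-d_{n,i})^2\le81m(m+1)\sum_i\varepsilon_i/C_1$.
\end{theorem}
\begin{IEEEproof}
Let $Y_n=X_n-D_n$ and $\bar Y_{n,i}=\E[Y_n\mid x_i]$. Revenue is affine in the competitors' offers. Given $x_i$, seller $i$ therefore faces Problem~\ref{p:br} with $b_n=p_n-\bar Y_{n,i}+x_{n,i}$. Let $z_i$ be the maximizer, which is a Borel function of $x_i$, and put
\[
\xi_i=z_i-x_i,\qquad y_i=z_i-d_i.
\]
By (\ref{e:gap}),
\begin{equation}\label{e:eps}
\varepsilon_i\ge\E\sum_nw_{n,i}\xi_{n,i}^2.
\end{equation}
Also, $z_i$ is the supply at $b-z_i=p-(\bar Y_i+\xi_i)$.

For random vectors indexed by the stages, define $\langle f,g\rangle=\E\sum_nf_ng_n/p_n$, with norm $\|\cdot\|_p$. Vectors of seller $i$ are extended by zero outside $\cN_i$. Set
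\[
\alpha=\|Y\|_p,\qquad\beta^2=\sum_i\|y_i\|_p^2,\qquad\gamma^2=\sum_i\|\xi_i\|_p^2.
\]
By (\ref{e:h}), Lemma~\ref{l:key} applies to every seller and every realization. Taking expectations and summing gives
\begin{equation}\label{e:sum}
\frac{\beta^2}{6}\le-\sum_i\langle y_i,\bar Y_i\rangle-\sum_i\langle y_i,\xi_i\rangle+\frac12\sum_i\big\|\sqrt{h_i}\,(\bar Y_i+\xi_i)\big\|_p^2,
\end{equation}
where $\sqrt{h_i}$ multiplies entrywise. We bound the three sums in turn.

Since $y_i$ is a function of $x_i$, we have $\langle y_i,\bar Y_i\rangle=\langle y_i,Y\rangle$. Moreover $\sum_iy_i=Y+\sum_i\xi_i$, and $\|\sum_i\xi_i\|_p\le\sqrt m\,\gamma$ because at most $m$ sellers share a stage. So the first sum is at least $\alpha^2-\sqrt m\,\alpha\gamma$. The second sum is at least $-\beta\gamma$. For the third, Jensen's inequality and (\ref{e:h}) give
\[
\sum_i\|\sqrt{h_i}\,\bar Y_i\|_p^2\le\sum_i\|\sqrt{h_i}\,Y\|_p^2\le\alpha^2,\qquad\sum_i\|\sqrt{h_i}\,\xi_i\|_p^2\le\gamma^2.
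\]
By the triangle inequality, the third sum is at most $(\alpha+\gamma)^2$. Hence (\ref{e:sum}) yields
\[
\frac{\beta^2}{6}\le-\frac{\alpha^2}{2}+(\sqrt m+1)\alpha\gamma+\beta\gamma+\frac{\gamma^2}{2}\le\beta\gamma+\frac{(\sqrt m+1)^2+1}{2}\,\gamma^2.
\]
It follows that $(\beta-3\gamma)^2\le\big(3(\sqrt m+1)^2+12\big)\gamma^2\le24m\gamma^2$, so $\beta\le8\sqrt m\,\gamma$. Therefore
\[
\sum_i\|x_i-d_i\|_p^2\le(\beta+\gamma)^2\le81m\gamma^2.
\]
Using $p_n\le a_n$ on the left, and (\ref{e:eps}) with $p_n\ge a_n/(m+1)$ on the right, we obtain (\ref{e:main}). If all $\varepsilon_i$ vanish, then $x=d$ almost surely. In a standard market, $a_n=C_0/C_1$ and $w_{n,i}a_n\ge C_0$, which gives the last statement.
\end{IEEEproof}

Remark: For the game in Epoch II of \cite{Fan}, Theorem~\ref{t:main} gives a unique correlated equilibrium for every $|\cN_{\rm III}|$. It needs only $C_0\ge C_1(Q_1+Q_2)$, in place of $C_0>2C_1(Q_1+Q_2)$.

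\subsection{Failure of Uniqueness when $\rho$ May Exceed One}

The construction below uses recommendations whose conditional expectations are linear. This device is familiar from quadratic games with Gaussian signals \cite{BM}. We use a circle instead, so that the offers stay feasible.

\begin{theorem}\label{t:sharp}
For all $C_0,C_1>0$ and $\rho_0>1$, there is a standard market with three stages and $\rho<\rho_0$ that has a correlated equilibrium other than its Nash equilibrium. In this correlated equilibrium, no seller's expected revenue is below its Nash revenue. Every seller that takes part in two or more stages earns strictly more.
\end{theorem}
\begin{IEEEproof}
Multiplying $C_0/C_1$, the stocks and the offers by a common factor preserves the load and the equilibria. So does rescaling all revenues. We may therefore take $C_1=1$, and let $C_0=a$ be a large multiple of $1000$.

Set $(p_3,p_2,p_1)=(3000,4000,3000)$, and consider the sellers and the profile $d$ in Table~\ref{tab}. Choose the integers $f_n$ so that $D_n=a-p_n$, which is possible for large $a$. Every seller uses its whole stock. The last column of the table shows that its marginal revenue is positive, and is maximal in each stage that it uses. So $d$ is the Nash equilibrium. The sellers of type F$_n$ contribute equally to $S_n$ and $D_n$. Hence $S_n-a=S_n-D_n-p_n$ does not depend on $a$, and $\rho<\rho_0$ for large $a$.

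\begin{table}
\centering
\caption{The market in Theorem~\ref{t:sharp}. Entries are listed in the order of the stages.}\label{tab}
\begin{tabular}{c|c|c|c|c|c|c}
\hline
Type&Number&Stages&$t_{n,i}$&$Q_i$&$d_{n,i}$&$t_{n,i}(p_n-d_{n,i})$\\ \hline
A&$85\cdot999$&3, 2&2, 1&4000&2000, 2000&2000, 2000\\
B&$113\cdot867$&3, 2, 1&3, 2, 1&2000&1000, 1000, 0&6000, 6000, 3000\\
C&1&2, 1&2, 1&4000&3000, 1000&2000, 2000\\
F$_n$ ($n=1,2,3$)&$f_n$&$n$&1&1000&1000&$p_n-1000$\\ \hline
\end{tabular}
\end{table}

The coordinator draws $\omega$ uniformly from the unit circle in $\mathbb R^2$. Let
\[
v_A=\tfrac1{85}(7,6),\qquad v_B=-\tfrac1{113}(8,7),\qquad v_C=(0,25),
\]
and put $s_T=v_T\cdot\omega$ for $T\in\{A,B,C\}$. Starting from $d$, each seller of type A is told to move the signed amount $s_A$ from stage 3 to stage 2. Each seller of type B is told to move $s_B$ in the same way. The seller of type C is told to move $s_C$ from stage 1 to stage 2, and the others keep their plans. The total moved from stage 3 to stage 2 is $s=v\cdot\omega$, where
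\[
v=999\,(7,6)-867\,(8,7)=(57,-75).
\]
The total offers thus change by $(Y_3,Y_2,Y_1)=(-s,\ s+s_C,\ -s_C)$.

We have $|s_A|,|s_B|<1$, $|s_C|\le25$ and $|s|<95$. So the plans are feasible, and every marginal revenue $t_{n,i}(a-X_n-x_{n,i})$ differs from its value in Table~\ref{tab} by less than $300$. All marginal revenues therefore stay positive, and stage 1 stays strictly worst for type B.

It remains to compare the two stages used by each of the types A, B and C. The marginal revenue in the other stage minus that in stage 2 equals, respectively,
\[
\Delta_A=3s+s_C+3s_A,\qquad\Delta_B=5s+2s_C+5s_B,\qquad\Delta_C=2s+6s_C.
\]
Each $\Delta_T$ is a linear function of $\omega$ whose coefficient vector is orthogonal to $v_T$. Indeed,
\begin{align*}
v_A\cdot(3v+v_C+3v_A)&=\tfrac1{85}\big[(7,6)\cdot(171,-200)+3\big]=0,\\
v_B\cdot(5v+2v_C+5v_B)&=\tfrac1{113}\big[-(8,7)\cdot(285,-325)+5\big]=0,\\
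v_C\cdot(2v+6v_C)&=25\,(-150+150)=0.
\end{align*}
Reflecting $\omega$ in the line spanned by $v_T$ preserves its distribution and $s_T$, and changes the sign of $\Delta_T$. Hence $\E[\Delta_T\mid s_T]=0$. The recommendation to a seller of type $T$ reveals exactly $s_T$. So every recommended plan satisfies the KKT conditions of the seller's conditional problem, and the recommendations form a correlated equilibrium.

Finally, let $y_i=x_i-d_i$. Both $y_i$ and $Y$ have mean zero, so
\[
\E R_i(x)-R_i(d)=-\E\sum_nt_{n,i}Y_ny_{n,i}.
\]
This is zero for type F$_n$. For type $T\in\{A,B,C\}$, the sum $\sum_nt_{n,i}(Y_n+y_{n,i})y_{n,i}$ equals $s_T\Delta_T$, which has mean zero. The change in revenue is therefore $\E\sum_nt_{n,i}y_{n,i}^2>0$.
\end{IEEEproof}

Remark: Theorem~\ref{t:sharp} is a worst-case statement. A particular market with $\rho>1$ may still have a unique correlated equilibrium. We have not tried to minimize the number of sellers.

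\subsection{Uniqueness for Concave Prices}

The slack in Lemma~\ref{l:key} also absorbs a limited amount of curvature. The constant in the next theorem is not optimized.

\begin{theorem}\label{t:concave}
Let $R_i(x)=\sum_nt_{n,i}P_n(X_n)x_{n,i}$, where each $P_n$ is twice continuously differentiable on $[0,S_n]$ and
\[
P_n'<0,\qquad P_n''\le0,\qquad P_n(S_n)\ge0,\qquad 4S_n\max|P_n''|\le|P_n'(0)|.
\]
Then the game has exactly one correlated equilibrium, and it is a pure Nash equilibrium.
\end{theorem}
\begin{IEEEproof}
Revenue is concave in a seller's own plan, so a pure Nash equilibrium $d$ exists \cite{Rosen}. Put $\ell_n=-P_n'(D_n)$, $w_{n,i}=\ell_nt_{n,i}$ and $p_n=P_n(D_n)/\ell_n$. By the KKT conditions, $d_i$ is the supply at $p$. If $p_n\le0$, then $D_n=0$, and so $P_n(D_n)>P_n(S_n)\ge0$, a contradiction. Thus $p_n>0$. Concavity and $P_n(S_n)\ge0$ give $S_n-D_n\le p_n$. So $h_{n,i}=(Q_i-d_{n,i})/p_n$ again satisfies $\sum_ih_{n,i}\le1$.

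Let $x$ be a correlated equilibrium. Put $y=x-d$, $Y_n=X_n-D_n$ and
\[
U_n=\frac{P_n(D_n)-P_n(X_n)}{\ell_n},\qquad\kappa_n=\frac{P_n'(X_n)}{P_n'(D_n)}-1.
\]
Almost surely, $x_i$ maximizes the conditional expected revenue of seller $i$, as one sees by testing a countable dense set of plans. The KKT conditions then say that $x_i$ is the supply at the vector with entries $p_n-\E[U_n+\kappa_nx_{n,i}\mid x_i]$. Lemma~\ref{l:key} and Jensen's inequality give $\E\sum_n\Phi_n/p_n\ge0$, where
\[
\Phi_n=\sum_{i\in\cM_n}\Big[-y_{n,i}(U_n+\kappa_nx_{n,i})+\tfrac12h_{n,i}(U_n+\kappa_nx_{n,i})^2-\tfrac16y_{n,i}^2\Big].
\]

Fix $n$, drop this index, and let $Z^2=\sum_iy_i^2$ with $Z\ge0$. We have $YU\ge0$ and $|U|\ge|P'(0)Y|/\ell$. The curvature bound gives $S|\kappa|\le|P'(0)Y|/(4\ell)\le\frac14\min\{|U|,|Y|\}$. Hence
\[
\Big|\kappa\sum_iy_ix_i\Big|\le S|\kappa|Z\le2S^2\kappa^2+\frac{Z^2}{8}\le\frac{YU+Z^2}{8}.
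\]
If $Y\ne0$ and $D<S$, concavity gives $U/Y\le\frac{P(D)-P(S)}{\ell(S-D)}\le\frac{p}{S-D}$. In all cases, therefore, $U^2\sum_ih_i\le YU$. Since $|U+\kappa x_i|\le\frac54|U|$,
\[
\Phi\le\Big(-1+\frac18+\frac{25}{32}\Big)YU+\Big(\frac18-\frac16\Big)Z^2\le-\frac{Z^2}{24}.
\]
Together with $\E\sum_n\Phi_n/p_n\ge0$, this forces $y=0$ almost surely.
\end{IEEEproof}

\section{Finding the Equilibrium from Announced Prices}\label{s:find}

In \cite{Fan}, each seller infers its competitor's stock, and the equilibrium is found by an exponential search. We now show that the sellers can instead revise tentative plans before leasing begins. Throughout this section the market is standard, $\rho\le1/2$, $a=C_0/C_1$, and $\|\cdot\|$ is the Euclidean norm. Let $T_i=\max_{n\in\cN_i}t_{n,i}$ and
\[
G_{n,i}(x)=\frac{t_{n,i}}{T_i}\,(a-X_n-x_{n,i}).
\]
In each round the coordinator announces the prices, which reveal $a-X_n$. All sellers then make the update
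\begin{equation}\label{e:update}
x_i\leftarrow\Pi_i\big(x_i+\eta\,G_i(x)\big),
\end{equation}
where $\Pi_i$ is the Euclidean projection onto $\cF_i$. No seller needs another seller's stock or leasing period.

We show that the equilibrium is variationally stable, in the sense of \cite{MZ}, after a rescaling of the revenues. The point is to scale by the equilibrium multipliers, which makes the weights of competing sellers nearly equal where they are active.

\begin{lem}\label{l:stable}
In a standard market with $\rho\le1/2$, there are constants $\theta_i\in[1,4]$ such that every feasible profile $x$ satisfies
\[
\sum_i\theta_i\,G_i(x)\cdot(d_i-x_i)\ge\tfrac34\|x-d\|^2.
\]
\end{lem}
\begin{IEEEproof}
Put $y=x-d$, $Y_n=X_n-D_n$, $q_{n,i}=p_n-d_{n,i}\ge0$ and $r_{n,i}=a-X_n-x_{n,i}=q_{n,i}-Y_n-y_{n,i}$. Since $S_n\le a/2$, we have $p_n\ge a/2$ and $r_{n,i}\ge0$. We will choose $\theta_i\in[1,4]$ and $\delta_{n,i}\le\min\{1/2,\,d_{n,i}/p_n\}$, with $\delta_{n,i}\ge0$, such that
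\begin{equation}\label{e:one}
-\theta_i\,G_i(x)\cdot y_i\ge\sum_{n\in\cN_i}\frac{a}{p_n}\cdot\frac{y_{n,i}(Y_n+y_{n,i})}{1-\delta_{n,i}}.
\end{equation}

Suppose that seller $i$ has at least two stages, and set $\delta_{n,i}=d_{n,i}/p_n$. Each $n\in\cN_i$ has a neighbor $k\in\cN_i$ with $w_{k,i}\ge w_{n,i}/2$. If $d_{n,i}>0$, then $w_{n,i}q_{n,i}=\lambda_i\ge w_{k,i}q_{k,i}$, and so
\[
q_{n,i}\ge\frac{q_{k,i}}2\ge\frac{a-2D_k}{2}\ge S_k-D_k\ge Q_i-d_{k,i}\ge d_{n,i}.
\]
Thus $\delta_{n,i}\le1/2$ and $q_{n,i}\in[a/4,a]$ for all $n\in\cN_i$. Since $\lambda_i\ge w_{n,i}q_{n,i}$ for all these $n$, we get $\lambda_i\ge aC_1T_i/4>0$. So $d_i$ uses the whole stock, $\sum_ny_{n,i}\le0$, and $\lambda_i=w_{n,i}q_{n,i}\le aC_1T_i$ in some stage. Hence $\theta_i=aC_1T_i/\lambda_i$ lies in $[1,4]$. Now $w_{n,i}/\lambda_i\le1/q_{n,i}$, and strict inequality implies $d_{n,i}=0$, so that $y_{n,i}\ge0$. As $r_{n,i}\ge0$,
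\[
-\theta_iG_{n,i}(x)\,y_{n,i}\ge-\frac{a\,r_{n,i}\,y_{n,i}}{q_{n,i}}=-a\,y_{n,i}+\frac{a\,y_{n,i}(Y_n+y_{n,i})}{q_{n,i}}.
\]
Summing over $n$ gives (\ref{e:one}).

Suppose instead that $\cN_i=\{n\}$. Then $d_{n,i}=Q_i$, because either $\lambda_i>0$ or $d_{n,i}=p_n\ge a/2\ge Q_i$. Take $\theta_i=a/p_n\in[1,2]$ and $\delta_{n,i}=0$. Then (\ref{e:one}) follows from $G_{n,i}=r_{n,i}$ and $q_{n,i}y_{n,i}\le0$.

Finally, fix a stage, drop its index, and let $Z^2=\sum_iy_i^2/(1-\delta_i)$ with $Z\ge0$. We have $\sum_i\delta_i^2/(1-\delta_i)\le\sum_i\delta_i\le D/p\le1$. By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{y_i(Y+y_i)}{1-\delta_i}=Y^2+Z^2+Y\sum_i\frac{\delta_iy_i}{1-\delta_i}\ge Y^2+Z^2-|Y|Z\ge\frac34\sum_iy_i^2.
\]
Since $a/p_n\ge1$, summing (\ref{e:one}) over the sellers proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{t:grad}
In a standard market with $\rho\le1/2$, let $0<\eta\le1/(32(m+1)^2)$. From any feasible profile $x^0$, the iterates of (\ref{e:update}) satisfy
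\[
\|x^k-d\|^2\le4\,(1+\eta/4)^{-k}\,\|x^0-d\|^2.
\]
\end{theorem}
\begin{IEEEproof}
Let $V(x)=\sum_i\theta_i\|x_i-d_i\|^2$, which lies between $\|x-d\|^2$ and $4\|x-d\|^2$. Let $x'$ be the successor of $x$. The standard inequality for projections gives
\[
\|x'_i-d_i\|^2\le\|x_i-d_i\|^2-\|x'_i-x_i\|^2+2\eta\,G_i(x)\cdot(x'_i-d_i).
\]
The map $G$ is $(m+1)$-Lipschitz. Indeed, its linear part in each stage is $-(I+\mathbf1\mathbf1^T)$ multiplied by a diagonal matrix with entries in $(0,1]$. Multiply the inequality by $\theta_i$, sum over $i$, and apply Lemma~\ref{l:stable} at $x'$. With $\Delta=\|x'-x\|$ and $L=\|x'-d\|$, this gives
\begin{align*}
V(x')&\le V(x)-\Delta^2-\tfrac32\eta L^2+8\eta(m+1)\Delta L\\
&\le V(x)-\big(\tfrac32\eta-16\eta^2(m+1)^2\big)L^2\le V(x)-\tfrac{\eta}{4}V(x').
\end{align*}
The result follows by induction.
\end{IEEEproof}

Remark: With the largest permitted step, $O(m^2\log(1/\epsilon))$ rounds reduce the distance to equilibrium by a factor $\epsilon\le1/2$, however many stages there are. The constants $\theta_i$ appear only in the analysis.

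\section{Numerical Examples}\label{s:num}

\subsection{Comparison with Rosen's Condition}

Consider the game in Epoch II of \cite{Fan} with positive stocks and $|\cN_{\rm II}|=|\cN_{\rm III}|=400$. Scale the revenues by any $\theta_1,\theta_2>0$, and put $u_i=\theta_iw_{n,i}$. The strategy sets have nonempty interior. Diagonal strict concavity therefore requires, in every stage, that
\[
2u_1y_1^2+(u_1+u_2)y_1y_2+2u_2y_2^2
\]
be positive definite. This means $7-4\sqrt3<u_1/u_2<7+4\sqrt3$. So $w_{n,1}/w_{n,2}$ must vary over the stages by a factor below $(7+4\sqrt3)^2<194$. Here it runs from $2$ to $401$, and no scaling works. Theorems~\ref{t:main} and~\ref{t:grad} apply nevertheless.

\subsection{Comparison with Coarse Correlated Equilibria}

In a \emph{coarse} correlated equilibrium, only constant deviations $\varphi$ are tested. Such equilibria need not be unique in linear Cournot markets \cite{NP}, and the same is true here. Take $C_0=60$, $C_1=1$, and two sellers with stock $13$ and lease lengths $(2,1)$, so that $\rho<1/2$. Each seller's Nash plan is $(11,2)$, and the prices are $(38,56)$. Let a fair coin decide which seller plays $(12,1)$ and which plays $(10,3)$. The prices and the mean plans do not change. Each seller thus earns its Nash revenue in expectation, and no fixed plan earns more. Hence Theorem~\ref{t:main} does not extend to coarse correlated equilibria.

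\section{Conclusions}\label{s:con}

When prices are linear and cannot become negative, private recommendations by the coordinator sustain no outcome other than the Nash equilibrium. This holds for any number of sellers and any leasing periods, and the bound $\rho\le1$ is the best possible bound on the load. In standard markets with $\rho\le1/2$, the sellers can also approach the equilibrium from announced prices. Our analysis concerns plans fixed in advance and commonly known stocks, except that the update (\ref{e:update}) does not use this knowledge. Strategies that react to past offers, and the exact load threshold for a fixed number of sellers, are not treated here.

\end{document}
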